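# The Memory Threshold in Gradient-Free Minimization of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider randomized methods that minimize a 1-Lipschitz convex function on $\mathbb R^n$, with a minimizer in the unit ball, and keep only $M$ bits between the calls of an exact oracle. Random search reaches accuracy $\epsilon$ in $O(n/\epsilon^2)$ gradient-free calls with nearly linear memory. Cutting-plane schemes need $\tilde O(n^2)$ calls, but store a matrix. These estimates meet at $\epsilon=n^{-1/2}$, and we prove that this is the accuracy at which memory starts to matter. Let $\epsilon=n^{-a}$ with any fixed $a>\frac12$. Then a method with $\tilde O(n)$ bits needs $\tilde\Omega(\min\{n^{5/3}\epsilon^{-2/3},n^{5/2}\})$ function values and directional derivatives. A method with $O(n^2)$ bits needs $\tilde\Omega(\min\{(n/\epsilon)^{2/3},n^{5/4}\})$ subgradients. Using only $n^{1+o(1)}$ subgradients requires $\Omega(n^2\ln n)$ bits, and this order is exact.

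**Keywords** Convex optimization · Derivative-free methods · Random methods · Memory · Lower complexity bounds

**Mathematics Subject Classification** 90C25 · 90C56 · 68Q17

## 1 Introduction

### 1.1 Motivation

Methods that minimize a convex function without its gradient fall into two families. Some make many cheap steps and remember almost nothing. Others build a geometric model of the function. This paper asks when the model becomes necessary.

Let $\mathcal F_n$ be the class of convex 1-Lipschitz functions on $\mathbb R^n$ that attain their minimum $f^*\in[-1,1]$ in the Euclidean unit ball. We look for a point with $f(x)-f^*\le\epsilon$. Nesterov and Spokoiny [14] proved that the random search

$$x_{t+1}=x_t-h\,f'(x_t,u_t)\,u_t \tag{1}$$

with Gaussian directions $u_t$ needs $O(n/\epsilon^2)$ directional derivatives. One of their arguments for avoiding gradients is the storage consumed by reverse differentiation, and scheme (1) itself keeps a single vector. The cutting-plane schemes [9,18] need only $\tilde O(n^2)$ function values, but they keep at least an $n\times n$ matrix. Taking the better family, we get, up to logarithms, the estimates

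$$N_0^*=n\min\{n,\epsilon^{-2}\},\qquad N_1^*=\min\{n,\epsilon^{-2}\} \tag{2}$$

for the numbers of values and of subgradients. For minimization over a ball with unlimited memory, both are optimal up to logarithms; see [8,20] and [13]. Can a method as light as (1) attain them when $\epsilon$ is below $n^{-1/2}$?

For subgradient methods, the role of memory was posed as an open problem by Woodworth and Srebro [19]. Marsden, Sharan, Sidford and Valiant [10] proved the first lower bound. Nearly quadratic memory was then shown to be necessary for the optimal number of calls: for deterministic methods at accuracy $n^{-4}$ [3], and for randomized ones at quasipolynomially small accuracy [5]. The closest work is that of Menart, Nikolov and Shamir [11]. They obtain $\tilde\Omega(n^2/\sqrt M)$ calls for randomized methods with $M$ bits, by an argument that works at precision $n^{-4.5}$. Blanchard [1] has bounds growing with $1/\epsilon$ for feasibility problems, but they do not transfer to minimization.

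These results leave two gaps. The accuracies in [3,5,10,11] are far below $n^{-1/2}$. Moreover, their bounds are smaller than $n^2$, so they do not show that a gradient-free method gains anything from memory.

We close both gaps. Let $\epsilon=n^{-a}$ with a fixed $a>\frac12$. We prove that a randomized method with $\tilde O(n)$ bits, which receives exact values and exact directional derivatives, needs

$$\tilde\Omega\big(\min\{n^{5/3}\epsilon^{-2/3},\ n^{5/2}\}\big) \tag{3}$$

calls. This exceeds $N_0^*$ by a power of $n$. Hence, among the accuracies $n^{-a}$, nearly linear memory suffices for $N_0^*$ precisely when scheme (1) already attains it. We know of no earlier superquadratic lower bound for this oracle at polynomial accuracy.

For the same $\epsilon$, a randomized method with $O(n^2)$ bits needs

$$\tilde\Omega\big(\min\{(n/\epsilon)^{2/3},\ n^{5/4}\}\big) \tag{4}$$

subgradients. The memory required for $N_1^*$ jumps from $O(n\ln n)$ to $\Theta(n^2\ln n)$ as $a$ passes $\frac12$. Note that (4) does not degenerate as $M$ approaches $n^2$. In [11], such behavior is proved only for deterministic methods. For $n\ll M\ll n^{3/2}$ and sufficiently small $\epsilon$, the subgradient bound of [11] remains larger than ours.

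As in [10], our hard function combines a term $\|Ax\|_\infty$ with a Nemirovski chain [12] of hidden vectors. As in [5,11], we charge the method separately for each of these vectors. We also use a version of the wall function of [4], which was brought to this subject in [11]. There are two new elements.

- The chain and the wall act only on a block of the variables. This allows a very steep wall that is independent of $A$.
- We show that, with slightly fewer than $n^2/m$ exact scalar measurements, one finds $m$ orthonormal approximate null vectors of a Gaussian matrix with probability only $e^{-\Omega(nm)}$. This holds for $200\le m\le n^{2/9}$. The probability is small enough for a union bound over all states of the memory.

### 1.2 Contents

Section 2 introduces a family of test functions and shows that their integrals are stable under a large Gaussian perturbation of the parameter. The proofs are in the Appendix. Section 3 applies them to the search for null vectors. In Sect. 4, we construct the hard functions. Sections 5 and 6 contain the lower bounds for gradient-free and first-order methods. In Sect. 7, we derive the threshold.

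### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean, $\pi_S$ is the projection onto $S$, and $\xi^\pm=\max\{\pm\xi,0\}$. A *frame* is a real $n\times m$ matrix with orthonormal columns. The letters $c,c_1,C$ denote positive absolute constants, and $\tilde O,\tilde\Omega$ hide powers of $\ln(n/\epsilon)$. Throughout, $n$ is sufficiently large, $p=\lfloor n/8\rfloor$, and $A$ is a $p\times n$ matrix with independent standard Gaussian rows $a_1,\dots,a_p$.

We use two exact oracles, which can be called at any $x\in\mathbb R^n$.

- The *gradient-free* oracle $\mathcal O_0$ returns $f(x)$ and $f'(x,u)$ for a given direction $u$.
- The *first-order* oracle $\mathcal O_1$ returns $f(x)$ and the shortest vector of $\partial f(x)$. Lower bounds for it apply to all methods designed for arbitrary subgradients.

Following [19], a method with $M$ bits and $N$ calls has states $s_0=0,s_1,\dots,s_N\in\{0,1\}^M$.- The point $x_t$ and the direction $u_t$ are measurable functions of the *configuration* $(t,s_{t-1})$ and of a random seed $\omega$.
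- The state $s_t$ is a measurable function of these data and of the answer.
- The output is $x_{N+1}$.

The seed is not counted as memory, and computations are unrestricted. We denote by $N_i(n,M,\epsilon)$ the least $N$ for which some method with oracle $\mathcal O_i$ ensures $f(x_{N+1})-f^*\le\epsilon$ with probability at least $\frac12$, for every $f\in\mathcal F_n$.

We need the following standard facts.

**(F1)** Let $v$ be uniform on the unit sphere of $\mathbb R^d$. Then $\Pr(|\langle v,w\rangle|>\theta\|w\|)\le2e^{-d\theta^2/2}$. A 1-Lipschitz function of $v$ exceeds its mean by $\theta$ with probability at most $e^{-(d-1)\theta^2/2}$.

**(F2)** The singular values of a standard Gaussian $p\times d$ matrix, $d\ge p$, lie within $\sqrt p+\theta$ of $\sqrt d$ with probability at least $1-2e^{-\theta^2/2}$ [6].

**(F3)** The Gaussian noise operator $T_\rho$ satisfies $\|T_{\sqrt\rho}\,\psi\|_{L^2}\le\|\psi\|_{L^{1+\rho}}$ for $\rho\in[0,1]$. A complex-valued polynomial $Y$ of degree $l$ in Gaussian variables satisfies $\|Y\|_{L^s}\le(s-1)^{l/2}\|Y\|_{L^2}$ for $s\ge2$ [7,15].

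## 2 Gaussian Perturbation of Test Functions

Let $F\subseteq\mathbb R^n$ be an affine subspace of codimension $d$, and let $b$ be its point of least norm. Denote by $\mathcal G_F$ the law of the projection of a standard Gaussian vector onto $F$. For a probability measure $\mu=\psi\,\mathcal G_F$, define its *information* by

$$I(\mu)=d+\|b\|^2+\ln\sup\psi .$$

Let $h_\nu$, $\nu\in\mathbb Z_+^n$, be the orthonormal Hermite polynomials. The next statement adapts the level-$l$ inequality [15] to measures supported on a subspace.

**Lemma 1** *Let $I(\mu)\le q$ with $q\ge2$, and let $\phi$ be a complex function with $|\phi|\le1$. Then, for all $l\ge0$,*

$$\sum_{|\nu|=l}\Big|\int\phi\,h_\nu\,d\mu\Big|^2\le e^2q^l .$$

For $\alpha\in\mathbb R^m$, put

$$\Phi(\alpha)=\prod_{j=1}^m(2+\cos\alpha_j)=\sum_{\zeta\in\{-1,0,1\}^m}c_\zeta\,e^{\mathrm i\langle\zeta,\alpha\rangle},\qquad\kappa=2+e^{-1/2}.$$

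With a *complex* $n\times m$ matrix $W$, we associate the test function

$$H_W(a)=\kappa^{-m}\sum_\zeta c_\zeta\exp\Big(\mathrm i\,a^TW\zeta+\tfrac12\zeta^TW^TW\zeta-\tfrac12\|\zeta\|^2\Big).$$

We write $X(\mu,W)=\mathrm{Re}\int H_W\,d\mu$. For a standard Gaussian $a$ and any $w\in\mathbb C^n$, we have $E\,e^{\mathrm ia^Tw}=e^{-w^Tw/2}$. Therefore,

$$X(\mathcal G_{\mathbb R^n},W)=1\quad\text{for all }W. \tag{5}$$

For a frame $U$, the function $H_U(a)=\kappa^{-m}\Phi(U^Ta)$ is positive. The second derivative of $\ln(2+\cos\alpha)$ is at least $-\frac13$, and $\ln(3/\kappa)>0.14$. Hence,

$$\|U^Ta\|^2\le m/5\quad\Longrightarrow\quad H_U(a)\ge e^{m/10}. \tag{6}$$

Let $\Xi$ be an $n\times m$ matrix with independent circular complex Gaussian entries, $E|\Xi_{ij}|^2=\sigma^2$. A measure with small information hardly notices this perturbation, even if the columns of $\Xi$ are longer than those of $U$.

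**Lemma 2** *Let $q\ge2m$, $s\ge2$, and $s\sigma^2(mq+m^4)\le10^{-5}$. Then, for any frame $U$ and any $\mu$ with $I(\mu)\le2q$,*

$$\Pr\big(X(\mu,U+\Xi)<\tfrac12X(\mu,U)\big)\le4^{-s},\qquad E\,X(\mu,U+\Xi)^-\le8^{-s}X(\mu,U).$$

## 3 Searching for Null Vectors

A *probe* of $A$ is given by an index $i$, a vector $x$, and a threshold $\lambda\ge0$. If $|\langle a_i,x\rangle|>\lambda$, the probe returns $\langle a_i,x\rangle$ and is called *revealing*. Otherwise, it reports only that $|\langle a_i,x\rangle|\le\lambda$.

Each probe concerns one row. Hence, after any adaptive sequence of probes, the rows remain conditionally independent. The conditional law $\mu_i$ of $a_i$ is the normalized restriction of some $\mathcal G_F$ to an intersection $K$ of slabs. Its information is $d+\|b\|^2-\ln\mathcal G_F(K)$. A product structure of this kind is also used in [8,20].

**Theorem 1** *Let $200\le m\le n^{2/9}$. Suppose that a randomized adaptive procedure with unlimited memory makes at most $n^3$ probes, of which at most $R=c_1n^2/(m\ln^2n)$ are revealing. Let it output a frame $U\in\mathbb R^{n\times m}$. Then*

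$$\Pr\big(\|U^Ta_i\|^2\le m/5\ \text{ for all }i\big)\le e^{-pm/50}. \tag{7}$$

*Proof* We may assume that the procedure is deterministic. Put

$$L=n^3,\qquad s=5\ln n,\qquad\sigma^2=\frac{100}p,\qquad q=\frac{10^{-8}\,p}{m\ln n}.$$

These parameters satisfy the conditions of Lemma 2, and $q\ge\ln(2L+1)$. Choose $c_1$ so that $R\ln(3L)\le pq/16$. A row is *light* as long as its information has never exceeded $q$. After that, it is *heavy*.

**1. Most rows stay light.** Assign to each row the number

$$\Psi=(2L)^{-d}\,e^{\|b\|^2/4}/\mathcal G_F(K).$$

Consider a probe of this row whose functional is not constant on $F$; other probes change nothing. Let $\Psi'$ be the new value. The nonrevealing outcome contributes at most $\Psi$ to $E\Psi'$.

A revealing outcome replaces $F$ by a hyperplane $F'\subset F$ with $\|b'\|^2=\|b\|^2+\xi^2$. On the revealing range, the signed offset $\xi$ has density

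$$(2\pi)^{-1/2}e^{-\xi^2/2}\,\mathcal G_{F'}(K)/\mathcal G_F(K).$$

So these outcomes contribute at most $\sqrt2\,\Psi/(2L)$. Thus $E\Psi'\le(1+\frac1L)\Psi$.

Let us freeze $\Psi$ when its row becomes heavy. Then the final product of these numbers over all rows has expectation at most $e$. Note that $\ln\Psi\ge\frac14I(\mu_i)-d\ln(3L)$, and the codimensions sum to at most $R$. If more than $p/2$ rows become heavy, the product is therefore at least $e^{pq/16}\ge e^{pm/8}$. This has probability at most $e^{1-pm/8}$.

**2. A bound for fixed $W$.** Consider a probe of a light row. Let $\mu$ be the law of the row before the probe, and $\mu'$ its random law after it. Let $\mathcal H$ be the event $I(\mu')>q$. We call the probe *regular* for $W$ if

$$E\big[X(\mu',W)^+\,\mathbf 1_{\mathcal H^c}\big]\le\big(1+\tfrac1L\big)X(\mu,W). \tag{8}$$

The expectation is over the outcome, so regularity is determined before the probe is made.

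Set $Y_i(W)=X(\mu_i,W)^+$ as long as row $i$ is light and all its probes have been regular. Otherwise, set $Y_i(W)=0$. Initially, $Y_i(W)=1$ by (5). A probe changes only one of these numbers, and multiplies it on average by at most $1+\frac1L$. Hence, at the end,

$$E\prod_{i=1}^p\big(1+Y_i(W)\big)\le e\,2^p. \tag{9}$$

**3. Most perturbations of the output are regular.** Fix a complete run with output $U$, and let $W=U+\Xi$. Consider a probe of a light row in this run. We can regard $\mathcal H$ as a set of values of this row. The left-hand side of (8) equals

$$X(\mu,W)-\mathrm{Re}\int_{\mathcal H}H_W\,d\mu+E\big[X(\mu',W)^-\,\mathbf 1_{\mathcal H^c}\big]. \tag{10}$$

Let $\hat\mu$ be the probability measure proportional to $(\mathbf 1_{\mathcal H}+\frac1{2L})\mu$. Then $I(\hat\mu)\le q+\ln(2L+1)\le2q$. By Lemma 2, except with probability $2\cdot4^{-s}$ in $\Xi$,

$$X(\hat\mu,W)\ge0,\qquad X(\mu,W)\ge\tfrac12X(\mu,U).$$

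The first inequality says that $-\mathrm{Re}\int_{\mathcal H}H_W\,d\mu\le X(\mu,W)/(2L)$.

By Lemma 2 again, the mean in $\Xi$ of the last term in (10) is at most $8^{-s}E\,X(\mu',U)=8^{-s}X(\mu,U)$. So, except with probability $4L\,8^{-s}$, this term is at most $X(\mu,U)/(4L)\le X(\mu,W)/(2L)$. Together, these bounds give (8).

We also apply Lemma 2 to the final laws of the light rows. The total exceptional probability is at most $(2L+p)4^{-s}+4L^28^{-s}\le\frac12$. Thus, with probability at least $\frac12$, the matrix $U+\Xi$ belongs to the set

$$\mathcal W=\big\{W:\ Y_i(W)\ge\tfrac12X(\mu_i,U)\ \text{ for all light rows }i\big\}.$$

**4. Removing the dependence on $U$.** Let $\Gamma$ be the law of $\Xi$. The density of $U+\Xi$ with respect to $\Gamma$ has second moment $e^{2m/\sigma^2}=e^{pm/50}$. By the Cauchy–Schwarz inequality, $\Gamma(\mathcal W)\ge\frac14e^{-pm/50}$. Consequently,

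$$\prod_{i\text{ light}}\big(1+\tfrac12X(\mu_i,U)\big)\le4e^{pm/50}\int\prod_{i=1}^p\big(1+Y_i(W)\big)\,d\Gamma(W).$$

The measure $\Gamma$ does not depend on the run, and the rows are independent given the run. Hence, by (9),

$$E\prod_{i\text{ light}}\big(1+\tfrac12H_U(a_i)\big)\le4e\,2^pe^{pm/50}.$$

Suppose that the event in (7) occurs and at least $p/2$ rows are light. By (6), the last product is then at least $(e^{m/10}/2)^{p/2}$. Therefore, the probability in (7) is at most

$$e^{1-pm/8}+4e\,2^{3p/2}e^{-3pm/100}\le e^{-pm/50}.\qquad\square$$

In Step 4, a Gaussian average replaces a union bound, as in PAC-Bayesian estimates for random matrices (e.g., [16]). The difficulty here is that the perturbed tests change sign. This is the reason for Steps 2 and 3.

## 4 Hard Functions

For an integer $k\ge1$, define

$$\theta=\Big(\frac{40\ln n}p\Big)^{1/2},\qquad r=\theta\sqrt k,\qquad\gamma=\frac1{16k^{3/2}},\qquad\tau=8\sqrt n\,\epsilon .$$

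In this section, we assume that

$$4\theta k\le1,\qquad\tau\le\gamma. \tag{11}$$

Write $x=(y,z)\in\mathbb R^p\times\mathbb R^{n-p}$. Let $v_1,\dots,v_k\in\mathbb R^p$ be uniformly distributed orthonormal vectors, independent of $A$. Denote by $P_j$ the projection onto the orthogonal complement of $v_1,\dots,v_j$. For $1\le j\le k$, put

$$\begin{aligned}
w_j(y)&=\max\big\{\langle g,y\rangle:\ \|g\|\le1,\ |\langle g,v_i\rangle|\le\theta\ \text{ for }i\le j\big\},\\
\varphi_j(y)&=\max\Big\{\tfrac4r\,w_j(y)-1,\ \max_{i\le j}\big[2-\tfrac ik-8\sqrt k\,\langle v_i,y\rangle\big]\Big\},\\
f_j(x)&=\max\Big\{\tfrac1{2\sqrt n}\|Ax\|_\infty,\ 2\epsilon\,\varphi_j(y)\Big\}.
\end{aligned}$$

Our objective is $f=f_k$. We call $\frac4rw_j-1$ the *wall*. Clearly, $w_j(y)\ge\|P_jy\|$. If $P_jy\ne0$, every maximizer $g$ has unit norm, since otherwise we could add to it a small multiple of $P_jy$. In this case, the maximizer is unique and equals $\nabla w_j(y)$.

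**Lemma 3** *With probability $1-o(1)$, we have $f\in\mathcal F_n$ and $f^*=0$.*

*Proof* Split $A=(A_y,A_z)$ according to $x=(y,z)$. By (F2), with probability $1-o(1)$ all rows have norm at most $2\sqrt n$, $\|A_y\|\le3\sqrt p$, and the least singular value of $A_z$ is at least $\sqrt p$. By (11), we have $2\epsilon\max\{4/r,8\sqrt k\}\le1$. So $f$ is convex, nonnegative, and 1-Lipschitz.

Let $y^*=\frac1{4\sqrt k}\sum_iv_i$. Then $\|y^*\|=\frac14$ and $w_k(y^*)\le r/4$. Hence $\varphi_k(y^*)\le0$. The equation $A_zz=-A_yy^*$ has a solution with $\|z^*\|\le\frac34$. Thus $f$ vanishes at the point $(y^*,z^*)$ of the unit ball. $\square$

We call a point $x$ *$j$-opening* if

$$f_j(x)\le2\epsilon\,\ell_j,\qquad\text{where }\ \ell_j=2-\frac{j+1/2}k\ \ge\ \frac12 .$$

We will see that a method learns nothing about $v_{j+1}$ until it finds such a point.

Fix a method, a seed $\omega$, an index $j$, vectors $v_1,\dots,v_{j-1}$, a configuration $\chi$, and an integer $Q\ge1$. A *target* is a uniformly distributed unit vector $v$ in the range of $P_{j-1}$. This range has dimension at least $p/2$.

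> **Trial with target $v$.**
>
> a) Set $v_j=v$. Start the method from $\chi$, and answer its calls using $f_j$.
>
> b) The trial *succeeds* if one of its first $Q$ points is $j$-opening.

A matrix $A$ is called *good* if the trial succeeds with probability at least $\frac1{40}$ in $v$. Note that $\chi$ is the same for all matrices.

**Lemma 4** *Let $M\ge n$ and $kQ\le n^3$. Suppose that $N_i(n,M,\epsilon)<kQ/2$, where $i\in\{0,1\}$. Then a method with oracle $\mathcal O_i$ and the data $\omega,j,v_1,\dots,v_{j-1},\chi$ can be chosen so that*

$$\Pr(A\text{ is good})\ge e^{-M}. \tag{12}$$

*Proof* Take a method with $N<kQ/2$ calls. By Lemma 3, we can fix $\omega$ so that $f(x_{N+1})\le\epsilon$ with probability at least $\frac12-o(1)$. The method now has finitely many possible points. Almost surely, none of them has a nonzero $y$-part in the span of $v_1,\dots,v_k$.

Let us compare $f$ and $f_j$ at such a point $x$, assuming that it is not $j$-opening. If $y=0$, both functions coincide near $x$ with their first affine piece. Otherwise, assume in addition that

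$$|\langle v_i,y\rangle|\le\theta\|P_jy\|,\qquad|\langle v_i,\nabla w_j(y)\rangle|\le\theta\qquad\text{for all }i>j. \tag{13}$$

Then $w_k$ and $w_j$ have the same value and the same gradient at $y$. Put $\lambda=\|P_jy\|/r$. By (11), we have $8r^2\le\frac1{2k}$. So each affine piece of $\varphi_k$ with $i>j$ is at most

$$2-\frac{j+1}k+\frac\lambda{2k}.$$

If $\lambda\le1$, this is at most $\ell_j<f_j(x)/(2\epsilon)$. If $\lambda>1$, it is less than $4\lambda-1$, and hence less than the wall. Thus these pieces are inactive, and

$$f(x)=f_j(x)>\epsilon,\qquad\partial f(x)=\partial f_j(x). \tag{14}$$

Consider the following auxiliary run, divided into stages $j=1,\dots,k$. In stage $j$, we examine the current point of the method. If it is not $j$-opening, we answer using $f_j$ (or stop, if this point is the output). If it is $j$-opening, the stage is *complete*, and stage $j+1$ begins by examining the same point.

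The points of stage $j$ depend only on $A,v_1,\dots,v_j$. By (F1), the probability that (13) fails for some examined point is at most $4(N+1)k^2n^{-10}=o(1)$. Outside this event, (14) shows that the auxiliary run follows the true one. It also shows that $f(x_{N+1})>\epsilon$ unless all stages are completed. Hence, all stages are completed with probability at least $\frac1{10}$.

Call a stage *short* if it is completed within its first $Q$ points. Any other completed stage consumes at least $Q$ calls. Since $N<kQ/2$, the expected number of short stages is at least $k/20$. So we can fix $j$ and $v_1,\dots,v_{j-1}$ for which stage $j$ is short with probability at least $\frac1{20}$.

The configuration at the start of this stage is now a function of $A$ alone. With probability at least $\frac1{40}$, the stage is reached and $A$ is good for this configuration. There are at most $2^M(N+1)\le e^M/40$ configurations. One of them satisfies (12). $\square$

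Let $(y,z)$ be the first $j$-opening point of a successful trial. The three kinds of terms in $f_j$ give

$$\|A(y,z)\|_\infty\le\tau,\qquad\|P_jy\|\le r,\qquad\langle v,y\rangle\ge\gamma .$$

We multiply this point by $\gamma/\langle v,y\rangle\le1$, and call the product the *result* of the trial. For any $x=(y,z)$, denote $\bar x=P_{j-1}y$.

**Lemma 5** *The result $x$ satisfies $\|Ax\|_\infty\le\tau$ and $\|\bar x\|\le\gamma+r$. Moreover, for any subspace $S\subseteq\mathbb R^p$,*

$$\|\pi_Sv\|\le\alpha\stackrel{\rm def}=\frac1{2+32\,\theta k^2}\quad\Longrightarrow\quad\mathrm{dist}(\bar x,S)\ge\frac\gamma2 .$$

*Proof* The first two bounds follow from the inequalities above. Note that $\alpha(\gamma+r)=\gamma/2$. Therefore,

$$\mathrm{dist}(\bar x,S)\ge\langle\bar x,v-\pi_Sv\rangle\ge\gamma-\alpha(\gamma+r)=\gamma/2.\qquad\square$$

Almost surely, for each possible nonzero point $x$ of the method, the maximum in $\|Ax\|_\infty$ is attained at a single *leading row*. The answer at $x$ depends on $A$ only through this row. The answer at $x=0$ does not depend on $A$ at all.

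## 5 Lower Bound for Gradient-Free Methods

**Theorem 2** *Let $n\le M\le n^{6/5}$ and $\epsilon>0$. Then*

$$N_0(n,M,\epsilon)\ \ge\ \frac{c\,n^4}{M^2\ln^4n}\left\lfloor c\,\min\Big\{\frac1{(n\epsilon^2\ln n)^{1/3}},\ \Big(\frac{n^3}{M\ln^2n}\Big)^{1/4}\Big\}\right\rfloor. \tag{15}$$

*Proof* Let $k$ be the integer part in (15). We may assume that $k\ge1$. Put

$$m=\Big\lceil\frac{100M}p\Big\rceil,\qquad m'=\lceil3m\ln n\rceil,\qquad T=160\,m',\qquad Q=\Big\lfloor\frac{c_1n^2}{2560\,m^2\ln^4n}\Big\rfloor .$$

Then $200\le m\le n^{2/9}$ and $1\le kQ\le n^3$. For small $c$, the two terms of the minimum ensure (11) and

$$\tau\le\frac\gamma{18\sqrt{\ln n}},\qquad\alpha^2\ge\frac{160\,T}p. \tag{16}$$

It suffices to prove that $N_0\ge kQ/2$. Suppose the contrary, and take the data of Lemma 4. We will construct a procedure that violates Theorem 1.

**1. Simulation by probes.** To answer a call $(x,u)$, we probe all rows at $x$ in a fresh random order. The threshold is the largest absolute value revealed so far in this scan, and is initially zero. This finds $\|Ax\|_\infty$, the leading row, and the sign of its product with $x$. Then we probe the leading row at $u$ with threshold zero. These data determine $f_j(x)$ and $f_j'(x,u)$.

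The $l$-th row of a scan sets a record with probability at most $1/l$. Hence a call costs, on average, at most $2+\ln p\le\ln n$ revealing probes.

We run $T$ trials with independent targets, all from the configuration $\chi$. This takes at most $TQ(p+1)\le n^3$ probes. We stop as soon as $\lfloor R\rfloor$ of them have been revealing. Since $4TQ\ln n\le R$, for any fixed $A$ such a stop has probability at most $\frac13$.

**2. Selection of the results.** We accept a trial if it succeeds and $\|\pi_Sv\|\le\alpha$. Here $S$ is the span of the vectors $\bar x$ for the previously accepted results $x$. We have $E\|\pi_Sv\|^2\le2T/p$. By (16), the second condition fails with probability at most $\frac1{80}$.

So, for a good $A$, each trial is accepted with conditional probability at least $\frac1{80}$. The number of accepted trials dominates a binomial variable with mean $2m'$. By Chebyshev's inequality, it is less than $m'$ with probability at most $2/m'\le\frac16$. In view of (12), the procedure obtains $m'$ accepted results with probability at least $\frac12e^{-M}$.

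**3. Construction of a frame.** Let $Z$ be the matrix whose columns are the first $m'$ accepted results $x$. Let $\bar Z$ be formed by the corresponding vectors $\bar x$. By Lemma 5, the product of the singular values of $\bar Z$ is at least $(\gamma/2)^{m'}$. The largest of them is at most $\sqrt{m'}(\gamma+r)\le n^2\gamma/4$.

Since $n^{2m}\le2^{m'}$, at least $m$ singular values of $\bar Z$ are not smaller than $\gamma/4$. The same is true for $Z$, because $x\mapsto\bar x$ is a linear contraction. Let $U$ consist of the $m$ leading left singular vectors of $Z$. Then, for every $i$,

$$\|U^Ta_i\|^2\le\frac{16}{\gamma^2}\|Z^Ta_i\|^2\le\frac{16\,m'\tau^2}{\gamma^2}\stackrel{(16)}\le\frac m5 .$$

Theorem 1 now gives $\frac12e^{-M}\le e^{-pm/50}\le e^{-2M}$, a contradiction. $\square$

For $M=\tilde O(n)$, inequality (15) gives (3). The bound grows from $n^2$ at $\epsilon=n^{-1/2}$ to $n^{5/2}$ at $\epsilon=n^{-5/4}$, up to logarithms.

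*Remark 1* A call of $\mathcal O_1$ can be simulated in the same way, by probing all $n$ coordinates of the leading row. Replacing $Q$ by $\lfloor Q/n\rfloor$, we see that $N_1$ satisfies (15) with the right-hand side divided by $n$. Thus, for nearly linear memory, the bound $\tilde\Omega(n^{3/2})$ of [11] holds already at $\epsilon=n^{-5/4}$.

## 6 Lower Bound for First-Order Methods

For subgradients, we need no upper limit on $M$. The reason is that a trial involves few rows. So we can select many trials that avoid one and the same large set of rows. This is the cell sampling technique from the theory of data structures [17].

**Theorem 3** *For all $M\ge n$ and $\epsilon>0$,*

$$N_1(n,M,\epsilon)\ \ge\ c\,n\left\lfloor c\,\min\Big\{\frac{e^{-CM/n^2}}{(n\epsilon^2)^{1/3}},\ \Big(\frac n{\ln n}\Big)^{1/4}\Big\}\right\rfloor. \tag{17}$$

*Proof* Let $k\ge1$ be the integer part in (17). Put

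$$m=\lfloor p/200\rfloor,\qquad Q=\lfloor p/400\rfloor,\qquad\beta=2^{-Q}/160\ \ge\ e^{-p/400}.$$

Choose $C$ so that $4/(pm)\le C/n^2$. For small $c$, we have (11) and

$$\alpha\ge\tfrac14,\qquad\gamma/\tau\ge4e^{CM/n^2}. \tag{18}$$

Suppose that $N_1<kQ/2$, and take the data of Lemma 4.

Let $J$ be a uniformly random subset of the rows. A trial is *covered* by $J$ if it succeeds, and the leading rows of all its points, up to and including the first $j$-opening one, belong to $J$. A covered trial proceeds in the same way if the rows outside $J$ are deleted from $A$.

Fix a good matrix $A$. A trial is covered with probability at least $2^{-Q}/40=4\beta$ in $(J,v)$. Hence, with probability at least $2\beta$ in $J$, it is covered with probability at least $2\beta$ in $v$. By Hoeffding's inequality, $\Pr(|J|>3p/4)\le e^{-p/8}\le\beta$. So, with probability at least $\beta$, the set $J$ has the former property and $|J|\le3p/4$.

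Fix such a set $J$, and run $m$ trials with independent targets. If $S$ is a subspace of dimension at most $m$, then $E\|\pi_Sv\|\le\frac1{10}$. By (F1),

$$\Pr\big(\|\pi_Sv\|>\tfrac14\big)\le e^{-p/200}\le\beta .$$

We apply this to the span of the vectors $\bar x$ for the previous results, and use Lemma 5. Recall that $x\mapsto\bar x$ is a linear contraction. It follows that each trial has the following property with conditional probability at least $\beta$: it is covered by $J$, and its result is at distance at least $\gamma/2$ from the span of the previous results.

Let $\mathcal E$ be the event that $|J|\le3p/4$ and all $m$ trials have this property. By (12),

$$\Pr(\mathcal E)\ge e^{-M}\beta^{m+1}\ge e^{-M-pm/200}. \tag{19}$$

Now condition on $J$, on the rows in $J$, and on the targets. Run the trials with the other rows deleted. The event $\mathcal E$ can occur only if these trials give results $x^1,\dots,x^m$ with the above distances, and $|\langle a_i,x^l\rangle|\le\tau$ for all $l$ and all $i\notin J$.

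The deleted rows are independent of these results. Given the products $\langle a_i,x^{l'}\rangle$ with $l'<l$, the variable $\langle a_i,x^l\rangle$ is Gaussian with standard deviation at least $\gamma/2$. So it falls in $[-\tau,\tau]$ with probability at most $2\tau/\gamma$. Therefore,

$$\Pr(\mathcal E)\le(2\tau/\gamma)^{pm/4}\stackrel{(18)}\le2^{-pm/4}e^{-M}.$$

This contradicts (19). $\square$

For $M=O(n^2)$, the exponential factor in (17) is bounded below by a constant, and we get (4).

## 7 The Threshold

### 7.1 Memory Required for the Optimal Number of Calls

**Theorem 4** *Let $\epsilon=n^{-a}$ with a fixed $a>0$.*

1. *If $a\le\frac12$, then $O(n\ln n)$ bits suffice for solving the problem in $O(N_i^*)$ calls of $\mathcal O_i$, $i=0,1$.*
2. *If $a>\frac12$, then there is $\delta=\delta(a)>0$ such that, for all large $n$,*

$$N_0(n,M,\epsilon)\ge n^\delta N_0^*\quad\text{if }M\le n^{1+\delta},\qquad\quad N_1(n,M,\epsilon)\ge n^\delta N_1^*\quad\text{if }M\le\delta n^2\ln n .$$

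*Proof* We have $(n\epsilon^2)^{-1/3}=n^{(2a-1)/3}$, and $N_i$ is nonincreasing in $M$. So the second item follows from (15) and (17).

For $\mathcal O_1$, the first item is attained by the rounded subgradient method [19]. For $\mathcal O_0$, let us round scheme (1). Put $h=\frac\epsilon{10(n+4)}$. We keep a point $x_t$ of an $\frac{\epsilon h}{40}$-net of the unit ball, which takes $O(n\ln n)$ bits. We call the oracle at $x_t+\xi_t$, where $\xi_t$ is uniform in the ball of radius $\epsilon/20$. After the step, we project onto the unit ball and round to the net.

Almost surely, $f$ is differentiable at $x_t+\xi_t$. Hence, the vector $f'(x_t+\xi_t,u_t)u_t$ has mean $\nabla f(x_t+\xi_t)$ in $u_t$, and its second moment is at most $n+4$ [14, Theorem 3]. For a minimizer $x^*$ in the unit ball, we get

$$E\|x_{t+1}-x^*\|^2\le E\|x_t-x^*\|^2-2h\,E\big[f(x_t+\xi_t)-f^*-\tfrac\epsilon{20}\big]+h^2(n+4)+\tfrac{\epsilon h}{10}.$$

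After $\lceil40/(\epsilon h)\rceil=O(n/\epsilon^2)$ steps, the average of $E[f(x_t+\xi_t)-f^*]$ is at most $\epsilon/5$. So the best observed residual is at most $2\epsilon/5$ with probability at least $\frac12$. It remains to store the best observed value, rounded down to a multiple of $\epsilon/2$, together with the corresponding net point. $\square$

A version of Vaidya's method works with $O(n^2\ln\frac n\epsilon)$ bits and $O(n\ln\frac n\epsilon)$ subgradients [2]. Hence, for every fixed $a>\frac12$, the memory needed for using only $n^{1+o(1)}$ subgradients has the exact order $n^2\ln n$.

### 7.2 Conclusion

For $\epsilon\ge n^{-1/2}$, random search attains the estimate $N_0^*$ with nearly linear memory. If $\epsilon$ is smaller by a fixed power of $n$, no method with such memory can attain it, however much computation it performs between the calls.

Two questions are not settled here. We do not prove that the exponent $\frac23$ in (3) and (4) is optimal. Also, Theorem 2 covers only $M\le n^{6/5}$. So we have located the threshold for both oracles, but we have determined the size of the jump only for subgradients.

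## Appendix: Proofs of the Lemmas of Sect. 2

*Proof of Lemma 1* Put $\rho=1/q\le\frac12$. By Mehler's formula [7],

$$K_\rho(a,a')\stackrel{\rm def}=\sum_\nu\rho^{|\nu|}h_\nu(a)h_\nu(a')=(1-\rho^2)^{-n/2}\exp\frac{2\rho\langle a,a'\rangle-\rho^2\|a\|^2-\rho^2\|a'\|^2}{2(1-\rho^2)} .$$

The function $K_\rho(a,a)^{1/2}$ is integrable with respect to $\mu$. This justifies termwise integration of the Hermite series, here and in the next proof. Since $K_\rho>0$,

$$\rho^l\sum_{|\nu|=l}\Big|\int\phi\,h_\nu\,d\mu\Big|^2\le\iint K_\rho\,d\mu\,d\mu .$$

On $F\times F$, the kernel is a product of two factors, corresponding to the directions normal and parallel to $F$. The first factor is the constant

$$(1-\rho^2)^{-d/2}\,e^{\rho\|b\|^2/(1+\rho)}\le e^{\rho(d+\|b\|^2)}.$$

By (F3) for the measure $\mathcal G_F$, the double integral of the second factor is

$$\|T_{\sqrt\rho}\,\psi\|_{L^2}^2\le\|\psi\|_{L^{1+\rho}}^2\le(\sup\psi)^{2\rho}.$$

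The product of these bounds is at most $e^{2\rho I(\mu)}\le e^2$. $\square$

*Proof of Lemma 2* Let $\tilde\mu$ be the probability measure proportional to $H_U\,\mu$. Since $1\le\Phi\le3^m$, we have $I(\tilde\mu)\le2q+m\ln3\le3q$. For a function $P$ of $\zeta$, define

$$\mathcal L_a[P]=\frac1{\Phi(U^Ta)}\sum_\zeta c_\zeta\,e^{\mathrm i\langle\zeta,U^Ta\rangle}P(\zeta).$$

Then $\mathcal L_a[1]=1$. If $P$ is a monomial, then $\mathcal L_a[P]$ is a product of factors $\frac{\cos\alpha_j}{2+\cos\alpha_j}$ and $\frac{\mathrm i\sin\alpha_j}{2+\cos\alpha_j}$, where $\alpha_j=(U^Ta)_j$. Hence $|\mathcal L_a[P]|\le1$.

Put $G=U^T\Xi$. By the generating function of the Hermite polynomials,

$$\frac{H_{U+\Xi}(a)}{H_U(a)}=\mathcal L_a\big[e^{\zeta^TG\zeta}D\big],\qquad D=e^{\mathrm ia^T\Xi\zeta+\frac12\zeta^T\Xi^T\Xi\zeta}=\sum_\nu h_\nu(a)\frac{(\mathrm i\,\Xi\zeta)^\nu}{\sqrt{\nu!}}. \tag{20}$$

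For a monomial $P$, let $B_P=\int\mathcal L_a[PD]\,d\tilde\mu(a)$. Denote by $B_{P,l}$ its homogeneous part of degree $l$ in $\Xi$. For circular Gaussian entries,

$$E\big[(\Xi\zeta)^\nu\,\overline{(\Xi\zeta')^{\nu'}}\big]=\delta_{\nu\nu'}\,\nu!\,\big(\sigma^2\langle\zeta,\zeta'\rangle\big)^{|\nu|}.$$

Expanding $\langle\zeta,\zeta'\rangle^l$ and applying Lemma 1 to $\tilde\mu$, we obtain

$$E|B_{P,l}|^2=\sigma^{2l}\sum_{j_1,\dots,j_l}\ \sum_{|\nu|=l}\Big|\int h_\nu(a)\,\mathcal L_a[P\,\zeta_{j_1}\cdots\zeta_{j_l}]\,d\tilde\mu\Big|^2\le e^2(3\sigma^2mq)^l .$$

Therefore, by (F3),

$$\|B_P-B_{P,0}\|_{L^{2s}}\le e\sum_{l\ge1}(6s\sigma^2mq)^{l/2}\le\tfrac1{16}.$$

Note that $|B_{P,0}|\le1$ and $B_{1,0}=1$. Thus $\|B_P\|_{L^{2s}}\le2$ and $\|B_1-1\|_{L^s}\le\frac1{16}$.

Now expand $e^{\zeta^TG\zeta}$ in (20). Its term of order $l$ is $1/l!$ times a sum of $m^{2l}$ monomials in $\zeta$, each multiplied by a product of $l$ entries of $G$. The entries of $G$ are independent circular Gaussians of variance $\sigma^2$. So such a product has $L^2$-norm at most $\sigma^l\sqrt{l!}$, and $L^{2s}$-norm at most $(2s\sigma^2)^{l/2}\sqrt{l!}$.

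Let $\Delta=|X(\mu,U+\Xi)/X(\mu,U)-1|$. By Hölder's inequality,

$$\|\Delta\|_{L^s}\le\tfrac1{16}+2\sum_{l\ge1}(2s\sigma^2m^4)^{l/2}\le\tfrac18 .$$

It remains to note that $\Pr(\Delta>\frac12)\le4^{-s}$ and $E(\Delta-1)^+\le E\Delta^s\le8^{-s}$. $\square$
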